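\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tf}{\tilde f}
\newcommand{\us}{u^\star}
\newcommand{\xs}{x^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\regret}{\mathrm{Regret}}

\title{Logarithmic regret for non-convex online learning\\ without a mirror map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of non-convex losses that become convex under an unknown smooth reparameterization. When the reparameterization is compatible with a mirror descent regularizer, Ghai, Lu and Hazan proved an $O(T^{2/3})$ regret bound for online gradient descent. Barakat et al.\ improved it to $O(\sqrt T)$, and showed that without compatibility the regret can be linear. We prove that if the hidden losses are strongly convex, then compatibility can be dropped and the regret lowered to $O(\log T)$. Our algorithm uses one gradient and one Euclidean projection per round. Its bound is dimension-free, and the coefficient of $\log T$ is arbitrarily close to the optimal one for convex problems, so the non-linearity costs only an additive constant. For general convex hidden losses, under the original assumptions, we also determine the worst-case regret of online gradient descent in all parameters, up to an absolute constant.
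\end{abstract}

\section{Introduction}
Gradient methods come with global guarantees on convex problems, yet they are routinely run on non-convex ones, often with success. One explanation is that the non-convexity may come only from the choice of parameters. The loss then has the form $f(q(u))$, with $f$ convex and $q$ a smooth change of variables. The optimizer works with $u$ and may know nothing about $q$.

Amid and Warmuth \cite{AW20} observed that for suitable $q$, gradient flow in $u$ is mirror flow in $x=q(u)$. Ghai, Lu and Hazan \cite{GLH22} carried this equivalence to discrete time and adversarial losses, and proved that online gradient descent (OGD) has regret $O(T^{2/3})$. Barakat, Kontogiannis, Pollatos, Panageas and Varvitsiotis \cite{BKPPV26} recently sharpened the bound to $O(\sqrt T)$.

\subsection{The Compatibility Question}
Both regret bounds require the metric induced by $q$ to be the Hessian of a regularizer. This \emph{compatibility} condition is a system of differential equations for $q$, which already fails for a quadratic shear of the plane. OGD cannot do without it \cite{BKPPV26}. Both bounds are also polynomial in $T$, whereas in online convex optimization, strong convexity gives regret $O(\log T)$ \cite{HAK07}.

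We ask whether the logarithmic rate survives an \emph{arbitrary} unknown smooth reparameterization, for which there may be no mirror descent to imitate.

\subsection{Statement of Results}
The answer is positive. Let $G$ bound the derivatives of the reparameterization, and let $L$ bound the observed gradients. If the hidden losses are $\mu$-strongly convex, then for any $\delta\in(0,1]$ our algorithm has expected regret at most
\[
(1+\delta)\,\frac{G^2L^2}{2\mu}\,\ln T+O(1),
\]
where the last term depends on neither $T$ nor the dimension (Theorem~\ref{thm:main}). The coefficient $G^2L^2/(2\mu)$ cannot be lowered even when $q$ is linear and known (Proposition~\ref{prop:const}). In the same setting, OGD with the usual step sizes can have linear regret (Proposition~\ref{prop:fail}).

We also improve the bound for general convex hidden losses, with the algorithm and assumptions of \cite{GLH22,BKPPV26}, and prove a matching lower bound for that algorithm (Theorem~\ref{thm:ogd}). In the table, $G_F$ bounds the hidden gradients and $D$ is the Bregman diameter. Under the assumptions of \cite{GLH22} one may take $L\le G_F$ and $D\le 2G^2$, so the factor $G^3$ becomes at most $O(G)$.

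\begin{center}
\begin{tabular}{llll}
\toprule
 & Hidden losses & Compatibility & Regret\\
\midrule
\cite{GLH22} & convex & required & $O(G^{10/3}G_FD^{1/3}T^{2/3})$\\
\cite{BKPPV26} & convex & required & $O(G^3L\sqrt{DT})$\\
Theorem~\ref{thm:ogd} & convex & required & $O\big((1+G\sqrt D)^{1/2}L\sqrt{DT}\big)$\\
Theorem~\ref{thm:main} & $\mu$-strongly convex & not required & $(1+\delta)\frac{G^2L^2}{2\mu}\ln T+O(1)$\\
\bottomrule
\end{tabular}
\end{center}

The logarithmic bound has three costs. It needs a known lower bound on $\mu$; some curvature assumption is unavoidable, since linear losses force regret $\Omega(\sqrt T)$. The algorithm is randomized. Finally, the additive constant is exponential in a polynomial of the problem parameters. When $q$ is compatible, the algorithm can be made deterministic and the constant polynomial (Corollary~\ref{cor:det}).

The main idea is to tie the OGD iterate by a spring to an anchor that trails it. While the spring is short, the effect of the non-linearity of $q$ can be absorbed into a potential function. If the spring ever becomes long, the learner has gained negative regret. This gain pays for a restart, which needs a global search of only \emph{constant} accuracy.

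\subsection{Related Works}
The closest works are \cite{GLH22,BKPPV26}. Fatkhullin, He and Hu \cite{FHH24} analyze stochastic gradient methods under hidden convexity and hidden strong convexity, without compatibility. Their objective is fixed, so their results do not bound adversarial regret. We borrow their comparison point, obtained by moving a short way toward the comparator in the hidden coordinates.

Logarithmic regret for strongly convex losses is due to Hazan, Agarwal and Kale \cite{HAK07}, and the sharp constant to Abernethy et al.\ \cite{ABRT08}. It is known that OGD has low regret against smooth gradient fields \cite{Ahu24,CDLWZ25,SFJ26}. The upper bound in Theorem~\ref{thm:ogd} applies that argument to a Bregman potential; what we add is the exact Hessian of this potential and the lower bound. Without compatibility, the relevant field need not be a gradient.

A quadratic coupling between an iterate and a trailing center appears in elastic averaging SGD \cite{ZCL15}. Our global search mixes uniformly over learners with geometrically separated time scales, an idea taken from the swap regret reductions of Dagan et al.\ \cite{DDFG24} and Peng and Rubinstein \cite{PR24}. Its analysis uses Zinkevich's argument for moving comparators \cite{Zin03}.

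\section{Preliminaries}
\subsection{Notation}
Norms are Euclidean, or the induced operator norms. The sets $\K,\K'\subset\reals^d$ are compact and convex with non-empty interior, $B$ is the diameter of $\K'$, and $\Pi$ is the Euclidean projection onto $\K'$. We write $J_q$ for the Jacobian of $q$, and $D_R(x\|y)=R(x)-R(y)-\ip{\nabla R(y)}{x-y}$ for the Bregman divergence.

\subsection{Online Learning under Reparameterization}
A bijection $q:\K'\to\K$, with inverse $\psi$, is fixed and unknown to the player. In round $t$ the adversary picks a convex $f_t:\K\to\reals$ and the player picks $u_t\in\K'$. Writing $\tf_t=f_t\circ q$, the player pays $\tf_t(u_t)$ and observes only
\[
\nabla\tf_t(u_t):=J_q(u_t)^\top\nabla f_t(q(u_t)).
\]
Here $\nabla f_t$ is a selection of subgradients, chosen together with $f_t$. The loss may depend on the whole past, but not on the player's random draw in round $t$. This is no restriction for a deterministic player. An adversary that fixes all losses in advance is \emph{oblivious}. The regret is
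\[
\regret_T=\sum_{t=1}^T\tf_t(u_t)-\min_{u\in\K'}\sum_{t=1}^T\tf_t(u),
\]
and OGD is the update $u_{t+1}=\Pi(u_t-\eta_t\nabla\tf_t(u_t))$.

\subsection{Assumptions}
Our main theorem uses two assumptions.

\begin{assumption}\label{as:q}
The map $q$ extends to a $C^2$ diffeomorphism between neighborhoods of $\K'$ and $\K$. For some $G\ge1$, $q$ is $G$-Lipschitz on $\K'$, and the first two derivatives of $\psi$ are bounded by $G$ on $\K$.
\end{assumption}

\begin{assumption}\label{as:f}
We have $\|\nabla\tf_t\|\le L$ on $\K'$. For some $\mu_t\ge0$ and all $x,x'\in\K$,
\[
f_t(x')\ge f_t(x)+\ip{\nabla f_t(x)}{x'-x}+\tfrac{\mu_t}{2}\|x'-x\|^2 .
\]
\end{assumption}

The next assumption is compatibility. We impose it only where we say so.

\begin{assumption}\label{as:R}
There is a $C^3$ function $R$ with $[\nabla^2R(q(u))]^{-1}=J_q(u)J_q(u)^\top$ on $\K'$. On $\K$ it satisfies $\nabla^2R\succeq I$, $\|\nabla^3R\|\le G$ and $D_R\le D$.
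\end{assumption}

The setting of \cite{GLH22} consists of these three assumptions with $\mu_t=0$, together with the bounds
\begin{equation}\label{eq:extra}
\|\nabla f_t\|\le G_F,\qquad \|\nabla R\|\le G,\qquad D_R(x\|\cdot)\text{ is $G$-Lipschitz for each }x\in\K .
\end{equation}
In that setting $\|J_q\|\le1$, so one may take $L=G_F$. Also $D_R(x\|y)\le G\|x-y\|\le G\sqrt{2D_R(x\|y)}$, so one may take $D\le2G^2$.

\section{Algorithm}
The algorithm receives $G,L,B$, a curvature level $\sigma>0$ and an accuracy $\delta\in(0,1]$. It proceeds in \emph{cycles}. A cycle runs the global phase (Algorithm~\ref{alg:global}) for a fixed number of rounds, and passes the output to the local phase (Algorithm~\ref{alg:local}). If the local phase stops, the next cycle begins.

\noindent
\begin{minipage}[t]{0.49\linewidth}
\begin{algorithm}[H]
\caption{Global phase}\label{alg:global}
\begin{algorithmic}[1]
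\STATE Pick any $c^0,\dots,c^N\in\K'$.
\FOR{$n$ rounds}
\STATE Draw $k$ uniformly from $\{1,\dots,N\}$.
\STATE Play $c^k$ and observe the gradient $v$.
\STATE $c^k\leftarrow\Pi\big(c^k-\alpha_k(v+\ell(c^k-c^{k-1}))\big)$
\ENDFOR
\STATE Output the mean $\bar u$ of the $n$ plays.
\end{algorithmic}
\end{algorithm}
\end{minipage}\hfill
\begin{minipage}[t]{0.49\linewidth}
\begin{algorithm}[H]
\caption{Local phase}\label{alg:local}
\begin{algorithmic}[1]
\STATE Set $u=z=\bar u$.
\FOR{$s=m,m+1,\dots$}
\STATE Play $u$ and observe the gradient $v$.
\STATE $w\leftarrow u-z$
\STATE $u\leftarrow\Pi\big(u-\frac{v+\kappa w}{as}\big)$, \quad $z\leftarrow z+\frac{\kappa w}{\varepsilon s}$
\STATE Stop if $\|u-z\|>r$.
\ENDFOR
\end{algorithmic}
\end{algorithm}
\end{minipage}

\bigskip
Put $\Lambda=G^3$ and $\ell=L\Lambda$. The constants of the local phase are
\begin{gather*}
\varepsilon=\frac{\delta\sigma}{30},\qquad a=\sigma-11\varepsilon,\qquad
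\kappa=\frac{40(3\ell+\varepsilon)^2}{\varepsilon},\qquad
r=\frac{\varepsilon}{\sigma\kappa}\min\Big\{L,\frac\varepsilon\Lambda\Big\},\\
\lambda=\frac{\sigma r}{32L},\qquad \beta=\frac{\kappa r^2\lambda}{96},\qquad H=\frac{(1+\delta)L^2}{2\sigma}.
\end{gather*}
Those of the global phase are
\begin{gather*}
M=LB+\frac{\sigma B^2}{4},\qquad L_1=L+\ell B,\qquad \gamma=\frac{\sigma}{2(\sigma+\ell G^4)},\\
N=\max\Big\{2,\Big\lceil\frac{3(M+G^2BL_1)}{\gamma\beta}\Big\rceil\Big\},\qquad \alpha_k=\frac{B}{L_1}N^{k-N-1}.
\end{gather*}
The two phases are linked by
\begin{equation}\label{eq:m}
m=\big\lceil\max\{2\kappa/\varepsilon,\ 1/\lambda,\ H/\beta,\ N^{N+1}\}\big\rceil,\qquad n=2m .
\end{equation}

\begin{remark}
No parameter depends on $d$ or $T$. A round takes one gradient, one projection and $O(d)$ further operations. The local phase is OGD on the lifted loss $\tf_t(u)+\frac\kappa2\|u-z\|^2$, with separate step sizes for $u$ and $z$.
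\end{remark}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:q} and~\ref{as:f} hold. Let $\sigma_t=\min\{\sigma,\mu_t/G^2\}$ and $C=\max\{H+nM,\ nM^2/(2\beta)\}$. For every fixed $\us\in\K'$ there is a random variable $Z\ge0$, with $\Pr(Z\ge y)\le\exp(-y)$ for all $y\ge0$, such that for all $T\ge1$ simultaneously,
\begin{equation}\label{eq:main}
\sum_{t=1}^T\big(\tf_t(u_t)-\tf_t(\us)\big)\le(1+\delta)\frac{L^2}{2\sigma}\ln T+\sum_{t=1}^T\frac{\sigma-\sigma_t}{2}\|u_t-\us\|^2+C(1+Z).
\end{equation}
In particular, if the adversary is oblivious and $\mu_t\ge\mu>0$ for all $t$, then $\sigma=\mu/G^2$ gives
\[
\E[\regret_T]\le(1+\delta)\frac{G^2L^2}{2\mu}\ln T+2C .
\]
\end{theorem}

Up to the factor $1+\delta$ and the last term, \eqref{eq:main} is the inequality satisfied by OGD with steps $1/(\sigma t)$ on losses that are $\sigma_t$-strongly convex in $u$ itself. Our second theorem concerns plain OGD and needs no strong convexity.

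\begin{theorem}\label{thm:ogd}
Let $S=1+G\sqrt{D/2}$.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:q}--\ref{as:R}, OGD with step size $\eta=\sqrt{2D/(3SL^2T)}$ has regret at most $L\sqrt{6SDT}$.
\item[(ii)] Let $G\ge2$, $0<D\le G^2/8$, $L=G_F>0$, and let $T$ be even. There are one-dimensional $q$, $R$ and $u_1$ with the following property. For every constant step size there are losses such that Assumptions~\ref{as:q}--\ref{as:R} and \eqref{eq:extra} hold, and OGD has regret $\Omega(L\sqrt D\min\{T,\sqrt{ST}\})$. The implied constant is absolute.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:det}
Under Assumptions~\ref{as:q}--\ref{as:R}, let the global phase instead run OGD tuned for $n$ rounds and output its mean play. Replace $N^{N+1}$ in \eqref{eq:m} by $6SDL^2/\beta^2$. The resulting algorithm is deterministic and satisfies \eqref{eq:main} with $Z=0$ for all $\us$. The constant $C$ is then bounded by a polynomial in $G,D,B,L,1/L,\sigma,1/\sigma,1/\delta$.
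\end{corollary}

\section{Analysis}
Fix a comparator $\us$ and let $\xs=q(\us)$. Define
\[
F(u)=J_\psi(q(u))\,(q(u)-\xs),\qquad \cE(u)=F(u)-(u-\us).
\]
The field $F$ takes the place of $u-\us$ in the convex analysis, and $\cE$ is the error due to the non-linearity of $q$. We also define
\[
e_t(u)=\tf_t(u)-\tf_t(\us)-\frac{\sigma-\sigma_t}{2}\|u-\us\|^2,\qquad
\hat e_t(u)=e_t(u)+\frac\sigma4\|u-\us\|^2 .
\]
Inequality \eqref{eq:main} says that $\sum_{t\le T}e_t(u_t)\le H\ln T+C(1+Z)$.

\subsection{Properties of the reparameterization}
\begin{lemma}\label{lem:basic}
The following hold for all $u,u'\in\K'$.
\begin{enumerate}
\item[(a)] $\|\cE(u)\|\le\frac\Lambda2\|u-\us\|^2$.
\item[(b)] $\|\cE(u)-\cE(u')\|\le\Lambda\|u-u'\|\,(\|u'-\us\|+\|u-u'\|)$.
\item[(c)] Let $h\in\reals^d$, $\eta>0$, $u^+=\Pi(u-\eta h)$ and $p=(u-u^+)/\eta$. Then $\|p\|\le\|h\|$ and $\ip{h}{F(u^+)}\le\ip{p}{F(u^+)}$.
\item[(d)] $\tf_t(u)-\tf_t(\us)\le\ip{\nabla\tf_t(u)}{F(u)}-\frac{\sigma_t}2\|u-\us\|^2$. Equivalently, $e_t(u)\le\ip{\nabla\tf_t(u)}{F(u)}-\frac\sigma2\|u-\us\|^2$.
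\item[(e)] $\tf_t(u)-\tf_t(u')\le\ip{\nabla\tf_t(u)}{u-u'}+\frac\ell2\|u-u'\|^2$. Moreover, $\tf_t$ is $L$-Lipschitz and $|\hat e_t|\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=q(u)$ and $x'=q(u')$. The error $\cE(u)=\psi(\xs)-\psi(x)-J_\psi(x)(\xs-x)$ is a Taylor remainder, of norm at most $\frac G2\|x-\xs\|^2$. Also,
\[
\cE(u)-\cE(u')=\big[\psi(x')-\psi(x)-J_\psi(x)(x'-x)\big]+\big(J_\psi(x')-J_\psi(x)\big)(\xs-x')
\]
has norm at most $\frac G2\|x-x'\|^2+G\|x-x'\|\|x'-\xs\|$. Since $q$ is $G$-Lipschitz, (a) and (b) follow.

In (c), the first claim holds because $\Pi$ is non-expansive. Optimality of the projection gives $\ip{p-h}{y-u^+}\le0$ for all $y\in\K'$. Take $y=\psi((1-\theta)q(u^+)+\theta\xs)$, which lies in $\K'$ because $\K$ is convex. As $\theta\downarrow0$ we have $(y-u^+)/\theta\to-F(u^+)$, which gives the second claim.

Part (d) follows from Assumption~\ref{as:f}, because $\ip{\nabla f_t(x)}{x-\xs}=\ip{\nabla\tf_t(u)}{F(u)}$ and $\|u-\us\|\le G\|x-\xs\|$. Applying (a) and (d) with comparator $u'$ gives the inequality in (e). Summing it over ever finer subdivisions of a segment shows that $\tf_t$ is $L$-Lipschitz. Finally $|\sigma_t/2-\sigma/4|\le\sigma/4$, so $|\hat e_t|\le M$.
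\end{proof}

\subsection{The local phase}
The next lemma is the main step. It holds for every comparator, however far from the anchor.

\begin{lemma}\label{lem:local}
Consider a local phase started at $\bar u$, and let $P=\frac{\sigma m}{2}\|\bar u-\us\|^2$.
\begin{enumerate}
\item[(i)] Over any initial segment of at most $T$ rounds, $\sum_te_t(u_t)\le P+H(1+\ln T)$.
\item[(ii)] If the phase stops, then over the whole phase $\sum_te_t(u_t)\le P-5\beta m$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof we index rounds by the counter $s\ge m$. The choice of constants gives
\begin{equation}\label{eq:params}
\frac\sigma2\le a\le\sigma,\qquad \kappa\ge40\varepsilon,\qquad \frac{\kappa}{\varepsilon s}\le\frac12,\qquad
\frac{\sigma\kappa r}{\varepsilon}\le\min\Big\{L,\frac\varepsilon\Lambda\Big\},\qquad \frac1s\le\lambda\le1 .
\end{equation}
By the third inequality, each new anchor is a convex combination of $z$ and $u$, so it lies in $\K'$.

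\emph{Step 1: the size of one update.}
Fix a round $s$ that is played. Write $u,z$ for the state before it and $u^+,z^+$ for the state after it, with $w=u-z$ and $w^+=u^+-z^+$. Let $v$ be the observed gradient, and put
\[
h=v+\kappa w,\quad p=as(u-u^+),\quad \rho=\|z-\us\|,\quad \omega=\omega_s=\|w\|,\quad \tau=\tau_s=\frac{4L}{\sigma s}.
\]
The phase has not stopped, so $\omega\le r$. By \eqref{eq:params} and Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:sizes}
\|p\|\le\|h\|\le\Big(1+\frac\varepsilon\sigma\Big)L\le2L,\qquad \|u^+-u\|\le\tau,\qquad \|z^+-z\|\le\frac{L}{\sigma s}\le\tau .
\end{equation}
Hence $\omega_{s+1}\le\omega_s+2\tau_s$. Since $2\tau_s\le8L\lambda/\sigma=r/4$, every state satisfies $\|w\|\le2r$, including the one that triggers the stop.

\emph{Step 2: the potential.}
For the state $(u,z)$ before round $s$, define
\[
\Psi_s=\frac a2\|u-\us\|^2+\frac\varepsilon2\|z-\us\|^2+a\ip{\cE(z)}{u-z}.
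\]
By Lemma~\ref{lem:basic}(a), the last term has absolute value at most $\sigma\Lambda r\rho^2\le(\varepsilon^2/\kappa)\rho^2\le\frac\varepsilon2\rho^2$. So every state satisfies
\begin{equation}\label{eq:psi}
0\le\Psi_s\le\frac a2\|u-\us\|^2+\varepsilon\rho^2 .
\end{equation}

We expand $\ip{v}{F(u)}=\ip{h}{F(u)}-\kappa\ip{w}{F(u)}$. By Lemma~\ref{lem:basic}(c),
\begin{align*}
\ip{h}{F(u)}&\le\ip{p}{u^+-\us}+\ip{p}{\cE(u^+)}+\ip{h}{u-u^+}+\ip{h}{\cE(u)-\cE(u^+)}\\
&\le\frac{as}{2}\big(\|u-\us\|^2-\|u^+-\us\|^2\big)+\frac{\|h\|^2}{2as}+\ip{p}{\cE(u^+)}+\ip{h}{\cE(u)-\cE(u^+)},
\end{align*}
where we used $\ip{h}{u-u^+}-\frac{as}2\|u-u^+\|^2\le\|h\|^2/(2as)$. The anchor update gives the identity
\[
-\kappa\ip{w}{F(u)}=\frac{\varepsilon s}{2}\big(\|z-\us\|^2-\|z^+-\us\|^2\big)+\frac{\kappa^2\omega^2}{2\varepsilon s}-\kappa\omega^2-\kappa\ip{w}{\cE(u)} .
\]
Since $w-w^+=p/(as)+\kappa w/(\varepsilon s)$, the last term of the potential satisfies
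\[
as\big(\ip{\cE(z)}{w}-\ip{\cE(z^+)}{w^+}\big)=\ip{p}{\cE(z)}+\frac{a\kappa}{\varepsilon}\ip{w}{\cE(z)}+as\ip{\cE(z)-\cE(z^+)}{w^+}.
\]
Combining the three displays with $\kappa/(\varepsilon s)\le1/2$, we get
\begin{equation}\label{eq:onestep}
\ip{v}{F(u)}\le s(\Psi_s-\Psi_{s+1})+\frac{\|h\|^2}{2as}-\frac{3\kappa}{4}\omega^2+A_1+A_2,
\end{equation}
where
\begin{align*}
A_1&=\ip{p}{\cE(u^+)-\cE(z)}+\ip{h}{\cE(u)-\cE(u^+)}+as\ip{\cE(z^+)-\cE(z)}{w^+},\\
A_2&=-\kappa\ip{w}{\cE(u)+(a/\varepsilon)\cE(z)} .
\end{align*}

\emph{Step 3: the errors.}
Let $\zeta=\omega+\tau$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:sizes}, the three terms of $A_1$ are at most
\[
2\ell\zeta(\rho+\zeta),\qquad 2\ell\tau(\rho+\omega+\tau),\qquad \ell(\rho+\tau)(\omega+2\tau).
\]
Each is at most $2\ell\zeta(\rho+\zeta)$. Since $9\ell^2/\varepsilon+6\ell\le\kappa/40$,
\[
A_1\le6\ell\zeta(\rho+\zeta)\le\varepsilon\rho^2+\Big(\frac{9\ell^2}{\varepsilon}+6\ell\Big)\zeta^2\le\varepsilon\rho^2+\frac{\kappa}{20}(\omega^2+\tau^2).
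\]
By Lemma~\ref{lem:basic}(a) and \eqref{eq:params},
\[
A_2\le\frac{\kappa r\Lambda}{2}\Big(\|u-\us\|^2+\frac\sigma\varepsilon\rho^2\Big)\le\frac\varepsilon2\big(\|u-\us\|^2+\rho^2\big).
\]
Let $P_s=(s-1)\Psi_s$, so that $s(\Psi_s-\Psi_{s+1})=P_s-P_{s+1}+\Psi_s$. Insert these bounds and \eqref{eq:psi} into \eqref{eq:onestep}. The multiples of $\rho^2$ add up to $\frac52\varepsilon\rho^2\le5\varepsilon\|u-\us\|^2+5\varepsilon\omega^2$. Therefore
\[
\ip{v}{F(u)}\le P_s-P_{s+1}+\frac{a+11\varepsilon}{2}\|u-\us\|^2-\Big(\frac{3\kappa}4-\frac{\kappa}{20}-5\varepsilon\Big)\omega^2+\frac{\|h\|^2}{2as}+\frac{\kappa\tau^2}{20}.
\]
Here $a+11\varepsilon=\sigma$, and the expression in parentheses is at least $\kappa/2$. Using $\kappa/s\le\varepsilon/2$, the last two terms sum to at most
\[
\frac{(1+\delta/30)^2+\delta/30}{1-11\delta/30}\cdot\frac{L^2}{2\sigma s}\le\frac Hs,
\]
because $(1+\delta)(1-11\delta/30)\ge1+8\delta/30$. Lemma~\ref{lem:basic}(d) now gives
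\begin{equation}\label{eq:key}
e_s(u_s)\le P_s-P_{s+1}+\frac Hs-\frac\kappa2\omega_s^2 .
\end{equation}
We have $P_s\ge0$ and $P_m=(m-1)\frac{a+\varepsilon}{2}\|\bar u-\us\|^2\le P$. Summing \eqref{eq:key} proves (i).

\emph{Step 4: a stop yields negative regret.}
Suppose the last round of the phase is $\bar s$, so $\omega_{\bar s+1}>r$. Let $j\le\bar s$ be the last index with $\omega_j\le r/2$, which exists since $\omega_m=0$. By Step 1,
\[
\frac r2<\sum_{s=j}^{\bar s}2\tau_s\le\frac{8L}{\sigma}\Big(\lambda+\ln\frac{\bar s}{j}\Big).
\]
As $\sigma r/(16L)=2\lambda$, we get $\ln(\bar s/j)>\lambda$, and so $\bar s-j\ge(1-\exp(-\lambda))\bar s\ge\lambda\bar s/2$. Every $s$ with $j<s\le\bar s$ has $\omega_s>r/2$. Hence
\[
\sum_{s=m}^{\bar s}\frac\kappa2\omega_s^2\ge\frac{\kappa r^2\lambda\bar s}{16}=6\beta\bar s,
\qquad\text{while}\qquad
\sum_{s=m}^{\bar s}\frac Hs\le\frac{H\bar s}{m}\le\beta\bar s .
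\]
Summing \eqref{eq:key} and using $\bar s\ge m$ proves (ii).
\end{proof}

\subsection{The global phase}
\begin{lemma}\label{lem:global}
Conditionally on any history before a global phase, its $n$ rounds satisfy $\E\sum_t\hat e_t(u_t)\le\beta n$.
\end{lemma}

\begin{proof}
For $c\in\K'$ let $y(c)=\psi((1-\gamma)q(c)+\gamma\xs)\in\K'$. This map is $G^2$-Lipschitz, and $\|y(c)-c\|\le G^2\gamma\|c-\us\|$. Write $\Delta_t=\tf_t-\tf_t(\us)$. Since $f_t$ is $\mu_t$-strongly convex,
\begin{equation}\label{eq:chord}
\Delta_t(y(c))\le(1-\gamma)\Delta_t(c)-\frac{\sigma_t}{2}\gamma(1-\gamma)\|c-\us\|^2 .
\end{equation}

Consider round $t$ before the random draw. For $1\le k\le N$ put
\[
y^k=y(c^{k-1}),\qquad h^k=\nabla\tf_t(c^k)+\ell(c^k-c^{k-1}),\qquad I_t^k=\ip{h^k}{c^k-y^k}.
\]
Note that $\|h^k\|\le L_1$ and $2\ip{c^k-c^{k-1}}{c^k-y^k}\ge\|c^k-y^k\|^2-\|y^k-c^{k-1}\|^2$. By Lemma~\ref{lem:basic}(e), then \eqref{eq:chord}, then the choice of $\gamma$,
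\begin{align*}
I_t^k&\ge\Delta_t(c^k)-\Delta_t(y^k)-\frac\ell2\|y^k-c^{k-1}\|^2\\
&\ge\Delta_t(c^k)-(1-\gamma)\Delta_t(c^{k-1})+\frac\gamma2\big(\sigma_t-\gamma(\sigma+\ell G^4)\big)\|c^{k-1}-\us\|^2\\
&=\Delta_t(c^k)-\Delta_t(c^{k-1})+\gamma\,\hat e_t(c^{k-1}).
\end{align*}
Sum over $k$. Since $|\Delta_t(c^N)-\Delta_t(c^0)|\le M$ and $|\hat e_t|\le M$,
\begin{equation}\label{eq:levels}
\gamma\sum_{k=1}^N\hat e_t(c^k)\le3M+\sum_{k=1}^NI_t^k .
\end{equation}

Next let $W_t^k=\|c^k-y^k\|^2$. If level $k$ is drawn, then $y^k$ does not move, and $W^k$ increases by at most $-2\alpha_kI_t^k+\alpha_k^2L_1^2$. If $k\ge2$ and level $k-1$ is drawn, then $y^k$ moves by at most $G^2L_1\alpha_k/N$, so $W^k$ increases by at most $2BG^2L_1\alpha_k/N$. Otherwise $W^k$ is unchanged. Let $\E_t$ denote expectation over the draw. Since $\alpha_kL_1\le B/N$,
\[
\frac{I_t^k}{N}\le\frac{W_t^k-\E_tW_{t+1}^k}{2\alpha_k}+\frac{2G^2BL_1}{N^2}.
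\]
We have $\sum_kB^2/(2\alpha_k)\le BL_1N^N\le BL_1n/N$. Summing over $k$ and $t$ therefore gives
\[
\E\sum_t\frac1N\sum_{k=1}^NI_t^k\le\frac{3G^2BL_1n}{N}.
\]
Finally $\E_t\hat e_t(u_t)=\frac1N\sum_{k=1}^N\hat e_t(c^k)$. By \eqref{eq:levels},
\[
\E\sum_t\hat e_t(u_t)\le\frac{3(M+G^2BL_1)\,n}{\gamma N}\le\beta n. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
If the game is finite, extend it by zero losses. Let $Y_i$ be the sum of $\hat e_t(u_t)$ over the global phase of cycle $i$. By Jensen's inequality, the plays of this phase satisfy
\[
\frac\sigma4\sum_t\|u_t-\us\|^2\ge\frac{\sigma n}{4}\|\bar u-\us\|^2=P .
\]
So the global phase contributes at most $Y_i-P$ to $\sum_te_t(u_t)$, which cancels the term $P$ in Lemma~\ref{lem:local}. A completed cycle thus contributes at most $Y_i-5\beta m$.

At time $T$ at most one cycle is incomplete. If it is still in its global phase, it contributes at most $nM$. Otherwise it contributes at most $nM+H(1+\ln T)$, by Lemma~\ref{lem:local}(i). Let $X_i=Y_i-4\beta m$ if cycle $i$ ever starts, and $X_i=0$ if not. For all $T$,
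\begin{equation}\label{eq:total}
\sum_{t=1}^Te_t(u_t)\le H\ln T+H+nM+\sup_{k\ge0}\sum_{i=1}^kX_i .
\end{equation}

Condition on the history at the start of cycle $i$. Then $X_i$ lies in an interval of length $2nM$, and by Lemma~\ref{lem:global} its mean is at most $-\beta n$. For $\theta=2\beta/(nM^2)$, Hoeffding's lemma bounds the conditional mean of $\exp(\theta X_i)$ by
\[
\exp\big(-\theta\beta n+\theta^2n^2M^2/2\big)=1 .
\]
So $\exp(\theta\sum_{i\le k}X_i)$ is a non-negative supermartingale that starts at $1$. By Ville's maximal inequality, $Z=\theta\sup_{k\ge0}\sum_{i\le k}X_i$ satisfies $\Pr(Z\ge y)\le\exp(-y)$. Together with \eqref{eq:total}, this proves \eqref{eq:main}.

For the last claim, the best point for horizon $T$ is not random when the adversary is oblivious. Take it as $\us$, and use $\sigma_t=\sigma$ and $\E Z\le1$. \qed

\begin{remark}
Against an adaptive adversary the best point is random. Each $Y_i$ is $n(L+\sigma B/2)$-Lipschitz in $\us$. The unused term $-\beta m$ therefore lets us evaluate the $X_i$ in \eqref{eq:total} at the nearest point of a $\beta/(2L+\sigma B)$-net of $\K'$. By a union bound, the expected regret bound still holds, with the additional term $Cd\ln(1+2B(2L+\sigma B)/\beta)$, which does not depend on $T$.
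\end{remark}

\subsection{The compatible case}
\begin{proof}[Proof of Theorem~\ref{thm:ogd}(i)]
Let $\Phi(u)=D_R(\xs\|q(u))\in[0,D]$ and $x=q(u)$. Assumption~\ref{as:R} says that $\nabla^2R=J_\psi^\top J_\psi$, so
\[
\nabla\Phi(u)=J_q(u)^\top\nabla^2R(x)(x-\xs)=F(u).
\]
Let $\xi\in\reals^d$ and $b=J_q(u)\xi$. Differentiating $F$ gives $\nabla^2\Phi(u)[\xi,\xi]=\|\xi\|^2+\ip{\xi}{\nabla^2\psi(x)[b,x-\xs]}$. Differentiating $\nabla^2R(x)[b,b]=\|J_\psi(x)b\|^2$ in the direction $x-\xs$, with $b$ held fixed, identifies the last term:
\[
\nabla^2\Phi(u)[\xi,\xi]=\|\xi\|^2+\tfrac12\nabla^3R(x)[b,b,x-\xs].
\]
Since $\nabla^2R\succeq I$, we have $\|b\|\le\|\xi\|$ and $\|x-\xs\|\le\sqrt{2D}$. Hence $\|\nabla^2\Phi\|\le S$.

Let $v_t=\nabla\tf_t(u_t)$, and note that $\|u_{t+1}-u_t\|\le\eta L$. By Lemma~\ref{lem:basic}(c) and the smoothness of $\Phi$,
\[
\ip{v_t}{F(u_t)}\le\frac{\ip{u_t-u_{t+1}}{\nabla\Phi(u_{t+1})}}{\eta}+S\eta L^2\le\frac{\Phi(u_t)-\Phi(u_{t+1})}{\eta}+\frac32S\eta L^2 .
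\]
Summing gives
\begin{equation}\label{eq:lin}
\sum_{t=1}^T\ip{v_t}{F(u_t)}\le\frac D\eta+\frac32S\eta L^2T=L\sqrt{6SDT},
\end{equation}
and Lemma~\ref{lem:basic}(d) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Lemma~\ref{lem:local} does not use the last entry of \eqref{eq:m}. By Lemma~\ref{lem:basic}(d) and \eqref{eq:lin}, $Y_i\le L\sqrt{6SDn}\le\beta n$ for every $\us$. So all $X_i$ in \eqref{eq:total} are non-positive. The bound on $C$ follows from the definitions of the constants.
\end{proof}

\section{Lower Bounds}
\subsection{The leading constant is optimal}
The coefficient of $\ln T$ in Theorem~\ref{thm:main} does not depend on $B$. The next statement, with $B$ small, shows that no such coefficient can be less than $G^2L^2/(2\mu)$. It is a version of the classical lower bound \cite{ABRT08}, which we prove in our normalization.

\begin{proposition}\label{prop:const}
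Let $\sigma=\mu/G^2$, $B<L/\sigma$, $\K'=[-B/2,B/2]$ and $q(u)=u/G$. Over oblivious sequences satisfying Assumption~\ref{as:f} with $\mu_t=\mu$, every player has worst-case expected regret at least $(1-\sigma B/L)\frac{L^2}{2\sigma}\ln T-O(1)$.
\end{proposition}

\begin{proof}
Let $A=L-\sigma B/2$ and $\theta_0=\sigma B/(2A)<1$. Draw $\theta\in[-\theta_0,\theta_0]$ with density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$, and then independent signs $\xi_t$ with mean $\theta$. The losses $\tf_t(u)=\sigma u^2/2-A\xi_tu$ satisfy Assumption~\ref{as:f}. Against $\us=A\theta/\sigma\in\K'$, the expected excess loss in round $t$ is $\frac{A^2}{2\sigma}\E(\sigma u_t/A-\theta)^2$.

The van Trees inequality \cite{GL95} states that any estimator has Bayes mean squared error at least $1/(I+I_0)$. Here $I$ is the prior mean of the Fisher information of the data, and $I_0$ is the Fisher information of the prior density, which must vanish at its endpoints. In our case $I\le(t-1)/(1-\theta_0^2)$ and $I_0=\pi^2/\theta_0^2$. Sum over $t$, and use $A^2(1-\theta_0^2)=L^2-L\sigma B$.
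\end{proof}

\subsection{Strong convexity does not rescue gradient descent}
The linear lower bound of \cite{BKPPV26} concerns linear hidden losses and constant steps. The following analogue covers strongly convex losses and, for large $T$, the steps $1/(\sigma t)$ and $1/\sqrt t$.

\begin{proposition}\label{prop:fail}
Let $\K'$ be the unit disk and $q(y_1,y_2)=(y_1+y_2^2/4,\,y_2)$. Let $T$ be even, and let the steps $\eta_t$ be non-increasing with $16/T\le\eta_T\le1/2$ and $\eta_{T/2}\le2\eta_T$. Then Assumption~\ref{as:q} holds with $G=2$, and there are $2^{-10}$-strongly convex losses with $\|\nabla f_t\|\le2$ on which OGD started at $0$ has regret at least $2^{-11}T$.
\end{proposition}

\begin{proof}
The set $\K$ lies between the convex graph $x_1=x_2^2/4-\sqrt{1-x_2^2}$ and the concave graph $x_1=x_2^2/4+\sqrt{1-x_2^2}$, so it is convex. Both Jacobians have norm at most $3/2$, and $\|\nabla^2\psi\|=1/2$. For $\us=0$ we have $\cE(y_1,y_2)=(-y_2^2/4,0)$.

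Let $j=\lceil1/(2\eta_T)\rceil\le T/16$ and $h=1/(2j)\in[\eta_T/2,\eta_T]$. Define a path $u_1,\dots,u_{T+1}$ as follows. It rests at $0$ for $T/2$ rounds. It then traverses the square $(0,0)\to(0,\frac12)\to(\frac12,\frac12)\to(\frac12,0)\to(0,0)$ in steps of length $h$, a total of $\lfloor T/(8j)\rfloor$ times, and afterwards rests at $0$. Set $\mu=2^{-10}$ and
\[
v_t=\frac{u_t-u_{t+1}}{\eta_t},\qquad f_t(x)=\ip{J_q(u_t)^{-\top}v_t}{x}+\frac\mu2\|x-q(u_t)\|^2 .
\]
Then $\|v_t\|\le1$, $\|\nabla f_t\|\le2$, and OGD follows this path. Since $\|q(u_t)\|\le1$, the regret is at least
\[
\sum_t\ip{v_t}{u_t}+\sum_t\ip{v_t}{\cE(u_t)}-\frac{\mu T}2 .
\]
The first sum is at least $\sum_t(\|u_t\|^2-\|u_{t+1}\|^2)/(2\eta_t)$. This is non-negative, because $1/\eta_t$ is non-decreasing and $u_{T+1}=0$. In the second sum only steps along the top edge contribute, each by $h/(16\eta_t)\ge1/64$. There are at least $T/16$ such steps, so the regret is at least $2^{-10}T-2^{-11}T$.
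\end{proof}

\subsection{Proof of Theorem~\ref{thm:ogd}(ii)}
Let $b=\sqrt{D/8}\le G/8$, $\K=[-b,b]$ and $u_1=0$. Define $\psi$ and $R$ by
\[
\psi'(x)=\frac{3+\tanh(Gx/2)}{2},\qquad R''=(\psi')^2,\qquad \psi(0)=R(0)=R'(0)=0 .
\]
Then $1\le\psi'\le2$, $|\psi''|\le G/4$, $|R'''|\le G$ and $D_R\le8b^2=D$. Both $|R'|$ and $|\partial_yD_R(x\|y)|$ are at most $8b\le G$. So all conditions on $q$ and $R$ hold. Fix a step size $\eta$, write $x_t=q(u_t)$, and take $\xs=-b$. We consider two loss sequences, both with $|f_t'|\le L$.

First let $f_t(x)=Lx$. Then $x_t\ge-(t-1)\eta L$, so the regret is at least
\begin{equation}\label{eq:lb1}
\min\{LbT/2,\ b^2/(4\eta)\}.
\end{equation}

Second let $f_t(x)=v_t\psi'(x_t)x$ with $v_t=(-1)^tL/2$, so that the observed gradient is $v_t$. By induction, $u_t\le0$ in odd rounds and $u_t=\min\{\eta L/2,\psi(b)\}$ in even rounds. In even rounds $x_t$ therefore equals some $\bar x\ge\min\{\eta L/4,b\}$. The excess loss in round $t$ is $v_t\psi'(x_t)(x_t+b)$, and $\psi'(x)(x+b)$ is increasing on $\K$. So each pair of rounds contributes at least
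\[
\frac L2\Big(\bar x+\frac b2\tanh\frac{G\bar x}{2}\Big)\ge\frac L{16}\min\{(1+Gb)\bar x,\ b\}\ge\frac{L}{64}\min\{(1+Gb)\eta L,\ b\},
\]
where we used $\tanh(y/2)\ge\frac14\min\{y,1\}$ for $y\ge0$. The regret is at least
\begin{equation}\label{eq:lb2}
\tfrac1{128}\min\{(1+Gb)\eta L^2T,\ LbT\}.
\end{equation}

If the minimum in \eqref{eq:lb1} or in \eqref{eq:lb2} is attained by the term that does not involve $\eta$, that bound is $\Omega(LbT)$. Otherwise the geometric mean of the two bounds is $\Omega(Lb\sqrt{(1+Gb)T})$. Since $b=\sqrt{D/8}$ and $1+Gb\ge S/2$, the claim follows. \qed

\end{document}
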